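# A SHORT PROOF OF HLADÍK'S THEOREM ON THE SEPARATION OF POLYHEDRA WITH ROW PARAMETERS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Two full-dimensional convex polyhedral sets are given, and a linear inequality with variable coefficients is added to the first. Hladík determined the coefficients for which the resulting sets are full-dimensional and separable by a hyperplane. We give a short, self-contained proof of his theorem that quotes neither a separation theorem nor the decomposition theorem for polyhedra. We also derive his description of stability sets from one matrix identity, under a sign condition on determinants that his proof also uses. An example shows that this condition cannot always be dropped.

*Keywords:* convex polyhedra, row parameters, separating hyperplane, solution set, stability set

*MSC 2020:* 90C31, 52B99

## 1. Introduction

When one constraint of a polyhedron is uncertain, it is natural to ask for which coefficients the polyhedron can be separated from a second, fixed one. These coefficients form the *solution set*. Its explicit description is the central result of Hladík [5, Theorems 3 and 4, Proposition 1]. A parametric row had been studied earlier by Grygarová [3], for equations in non-negative variables.

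The proof in [5], the only earlier one known to us, quotes the separation theorem for convex sets and the decomposition of a polyhedron into vertices, rays and lines. It then treats a vertex, a ray and a line as three separate cases. We replace this case analysis by the observation that an open half-space meeting a full-dimensional convex set also meets its interior (Lemma 1). We replace the two quoted theorems by one paragraph each (Theorem 1 and Lemma 2). A reader who grants those theorems, as [5] does, needs only Lemma 1 and the few lines that prove Theorem 2.

The ideas involved are classical, and we claim only their arrangement. Theorem 1 uses the nearest-point proof of Gordan's alternative [2]; compare von Neumann and Morgenstern [7, §16]. Separating hyperplanes built from multipliers appear in Grygarová [4] and in [5, Section 4]. The step in Lemma 2 is a polyhedral case of the principle of Dubins [1] and Klee [6] that extreme points of a hyperplane section lie on faces of dimension at most one.

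Section 2 treats separation, and Section 3 completes the proof of the main theorem. Section 4, which is not needed for that proof, concerns stability sets. The results of [5] on supporting and permanent separation are not considered.

We write $\operatorname{int}\mathcal X$ for the interior of $\mathcal X$, $\mathcal X^\perp$ for its orthogonal complement, and $e_k$ for the $k$th unit vector. Vector inequalities are componentwise.

## 2. Basic definitions and theorems

We use three elementary facts.

- A convex subset of $\mathbb R^n$ has dimension $n$ exactly when its interior is non-empty.
- The open segment joining a point of a convex set to an interior point lies in the interior.
- The relative boundary of a face of a polyhedron is a union of faces of smaller dimension.

**Definition 1.** Two convex sets $\mathcal X,\mathcal Y\subseteq\mathbb R^n$ are *separable* if both have dimension $n$ and some non-constant affine function is non-negative on $\mathcal X$ and non-positive on $\mathcal Y$. Its zero set is a *separating hyperplane*.

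**Theorem 1.** *Two $n$-dimensional convex polyhedral sets $\mathcal X,\mathcal Y\subseteq\mathbb R^n$ are separable if and only if $\operatorname{int}(\mathcal X\cap\mathcal Y)=\emptyset$.*

*Proof.* A separating hyperplane contains $\mathcal X\cap\mathcal Y$, which gives necessity.

Conversely, describe $\mathcal X$ by finitely many affine inequalities $\alpha_i\ge0$ and $\mathcal Y$ by finitely many $\beta_j\ge 0$. Omit zero functions and include $\beta_0\equiv1$. Then $\alpha_i>0$ on $\operatorname{int}\mathcal X$ and $\beta_j>0$ on $\operatorname{int}\mathcal Y$. Identify the function $a^Tx+a_0$ with $(a,a_0)\in\mathbb R^{n+1}$, and let $w=(y,t)$ be a point of least Euclidean norm in the convex hull of all the $\alpha_i$ and $\beta_j$. For each of these functions $\varphi$, letting $\varepsilon\downarrow0$ in $\|w+\varepsilon(\varphi-w)\|^2\ge\|w\|^2$ gives $\varphi^Tw\ge\|w\|^2$. If $w\ne0$, then $t=\beta_0^Tw>0$ and $\varphi(y/t)=\varphi^Tw/t>0$ for every $\varphi$, so $y/t\in\operatorname{int}(\mathcal X\cap\mathcal Y)$. Hence $w=0$.

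Thus $\alpha+\beta\equiv0$, where $\alpha=\sum u_i\alpha_i$ and $\beta=\sum v_j\beta_j$ have non-negative weights of total sum one. We get $\alpha\ge0$ on $\mathcal X$ and $\alpha=-\beta\le0$ on $\mathcal Y$. Finally, $\alpha$ is non-constant, because $\alpha(x)-\alpha(x')=\alpha(x)+\beta(x')>0$ for $x\in\operatorname{int}\mathcal X$ and $x'\in\operatorname{int}\mathcal Y$. □

Fix $A\in\mathbb R^{(m-1)\times n}$, $b\in\mathbb R^{m-1}$, $C\in\mathbb R^{l\times n}$ and $d\in\mathbb R^l$. For $(\lambda,\nu)\in\mathbb R^{n+1}$ put $f(x)=\lambda^Tx-\nu$ and

$$\mathcal M_1=\{x: Ax\le b\},\qquad \mathcal M_2=\{x: Cx\le d\},\qquad \mathcal M_1(\lambda,\nu)=\mathcal M_1\cap\{f\le0\}.$$

## 3. Solution set

**Definition 2.** The *solution set* consists of those $(\lambda,\nu)$ that make $\mathcal M_1(\lambda,\nu)$ and $\mathcal M_2$ separable.

This set is empty unless $\dim\mathcal M_1=\dim\mathcal M_2=n$, which we assume from here on.

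**Lemma 1.** *Let $\mathcal K\subseteq\mathbb R^n$ be convex with non-empty interior. Then $\mathcal K\cap\{f\le0\}$ has empty interior if and only if $(\lambda,\nu)\ne(0,0)$ and $f\ge0$ on $\mathcal K$.*

*Proof.* If both conditions hold, the intersection lies in $\{f=0\}$, which is a hyperplane or empty. If $(\lambda,\nu)=(0,0)$, the intersection is $\mathcal K$. If $f(x)<0$ for some $x\in\mathcal K$, a short step from $x$ towards an interior point of $\mathcal K$ lands in the open set $(\operatorname{int}\mathcal K)\cap\{f<0\}$. □

For a non-empty polyhedron $\mathcal K=\{x:Mx\le c\}$, put $\mathcal L=\ker M$ and $\mathcal K_0=\mathcal K\cap\mathcal L^\perp$. Let $x_i$ be the vertices of $\mathcal K_0$, let $h_j$ be the directions of its unbounded edges, and let $g_k$ be a basis of $\mathcal L$. Consider the system

$$x_i^T\lambda\ge\nu\quad\forall i,\qquad h_j^T\lambda\ge0\quad\forall j,\qquad g_k^T\lambda=0\quad\forall k, \tag{3.1}$$

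and let $\mathcal C(\mathcal K)$ be the set of its solutions $(\lambda,\nu)\neq(0,0)$.

**Lemma 2.** *The function $f$ is non-negative on $\mathcal K$ if and only if* (3.1) *holds.*

*Proof.* Since $\mathcal K=\mathcal K_0+\mathcal L$, we have $f\ge0$ on $\mathcal K$ exactly when $\lambda\perp\mathcal L$ and $f\ge0$ on $\mathcal K_0$. The set $\mathcal K_0$ contains no line, so each of its edges joins two vertices or is a half-line issuing from a vertex. The inequalities in (3.1) therefore say precisely that $f\ge0$ on the vertices and edges of $\mathcal K_0$. It suffices to show that every value of $f$ on $\mathcal K_0$ is already taken there.

Choose a face $\mathcal F$ of least dimension, possibly $\mathcal K_0$ itself, on which the value is taken, say at $x$. If $\dim\mathcal F\ge2$, the affine hull of $\mathcal F$ contains a line through $x$ on which $f$ is constant. This line must leave $\mathcal F$, so it meets a face of smaller dimension, a contradiction. □

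The following statement comprises Theorem 3, Proposition 1 and Theorem 4 of [5].

**Theorem 2 (Description of the solution set).** *Let $\dim\mathcal M_1=\dim\mathcal M_2=n$, and put*

$$\mathcal P'=\mathcal C(\mathcal M_1),\qquad 
\mathcal U=\begin{cases}\mathbb R^{n+1}&\text{if }\operatorname{int}\mathcal M_1\cap\operatorname{int}\mathcal M_2=\emptyset,\\ \mathcal C(\mathcal M_1\cap\mathcal M_2)&\text{otherwise.}\end{cases}$$

*Then:*

1. *$\dim\mathcal M_1(\lambda,\nu)=n$ if and only if $(\lambda,\nu)\notin\mathcal P'$;*
2. *$\operatorname{int}\mathcal M_1(\lambda,\nu)\cap\operatorname{int}\mathcal M_2=\emptyset$ if and only if $(\lambda,\nu)\in\mathcal U$;*
3. *the solution set is $\mathcal U\setminus\mathcal P'$.*

*Proof.* By Lemmas 1 and 2, cutting an $n$-dimensional polyhedron $\mathcal K$ by $f\le0$ leaves no interior exactly when $(\lambda,\nu)\in\mathcal C(\mathcal K)$. Taking $\mathcal K=\mathcal M_1$ gives (1). Taking $\mathcal K=\mathcal M_1\cap\mathcal M_2$ gives (2), unless this set has empty interior, in which case (2) is trivial. Now (3) follows from Theorem 1. □

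## 4. Stability sets

Following [5], put

$$Z(\lambda,\nu)=\begin{pmatrix}A^T&\lambda&C^T&0\\ b^T&\nu&d^T&1\\ \mathbf 1^T&1&\mathbf 1^T&0\end{pmatrix},\qquad z=e_{n+2},\qquad q=\begin{pmatrix}\lambda\\ \nu\\ 0\end{pmatrix}.$$

The parameters occur only in column $m$, which equals $q+z$. A *basis* is a list $B$ of $n+2$ columns forming a non-singular submatrix $Z_B$. It is *feasible* if $Z_B^{-1}z\ge0$. Fix $(r,s)$ in the solution set, and let $\mathcal S$ be the family of feasible bases at $(r,s)$.

**Definition 3.** A basis $B\in\mathcal S$ *persists* at $(\lambda,\nu)$ if it is a feasible basis there and $\det Z_B(\lambda,\nu)$ has the sign of $\det Z_B(r,s)$. The *stability set* is the intersection of the solution set with the closure of the set of parameters at which every $B\in\mathcal S$ persists.

The sign condition is absent from [5, Definition 4], but it is imposed during the proof there, as inequality (5.4).

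For $B\in\mathcal S$ with $B_k=m$, put

$$D=Z_B(r,s),\qquad w=D^{-1}z\ge0,\qquad y=D^{-1}q,\qquad \xi_B=y_kw-w_ky.$$

The inequality $\xi_B\ge0$ is system (5.1) of [5].

**Theorem 3 (Description of the stability set).** *The stability set of Definition 3 consists of the points of $\mathcal U\setminus\mathcal P'$ at which $\xi_B\ge0$ for all $B\in\mathcal S$ containing $m$. If $\operatorname{int}\mathcal M_1\cap\operatorname{int}\mathcal M_2\ne\emptyset$ and neither $(A\mid b)$ nor $(C\mid d)$ has a zero row, the same holds without the sign condition.*

*Proof.* Bases not containing $m$ always persist. Let $B_k=m$ and $\delta=y_k+w_k$. The matrix $D^{-1}Z_B(\lambda,\nu)$ is the identity with its $k$th column replaced by $y+w$, so $\det Z_B(\lambda,\nu)=\delta\det D$. Since $(\xi_B)_k=0$ and $D\xi_B=y_kz-w_kq$, we have

$$Z_B(\lambda,\nu)\,(\xi_B+w_ke_k)=D\xi_B+w_k(q+z)=\delta z. \tag{4.1}$$

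Hence $B$ persists exactly when $\xi_B\ge0$ and $\delta>0$.

The last row of $D$ is non-negative and the last entry of $D\xi_B$ is $y_k$. So $\xi_B\ge0$ already implies $\delta\ge0$. Both $\xi_B$ and $\delta$ are affine in the parameters, and $B$ persists at $(r,s)$. Thus, if all the inequalities $\xi_B\ge0$ hold at a point, all the bases persist on the open segment joining that point to $(r,s)$. These inequalities define a closed set, so that set is the closure in Definition 3.

For the second claim, it suffices to show that $w_k>0$, since feasibility then forces $\delta>0$ by (4.1). If $w_k=0$, the equation $Dw=z$ yields $u,v\ge0$ and $v_0\ge0$ with $\mathbf 1^Tu+\mathbf 1^Tv=1$ and

$$u^T(b-Ax)+v^T(d-Cx)+v_0=0\quad\text{for all }x.$$

This fails at a common interior point of $\mathcal M_1$ and $\mathcal M_2$, where $Ax<b$ and $Cx<d$. □

**Example 1.** The sign condition cannot be omitted in general. Take $n=1$, $\mathcal M_1=\{x\le0\}$, $\mathcal M_2=\{-x\le0\}$ and $(r,s)=(0,1)$. Then

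$$Z(\lambda,\nu)=\begin{pmatrix}1&\lambda&-1&0\\0&\nu&0&1\\1&1&1&0\end{pmatrix}.$$

Up to order, the feasible bases at $(r,s)$ are $(1,2,3)$ and $(1,3,4)$, and both are feasible whenever $\nu\ne0$. Without the sign condition, the stability set would be the whole solution set, which contains $(1,-1)$. However, $\xi_{(1,2,3)}=\nu\,(\tfrac12,0,\tfrac12)^T$ has negative entries at that point. So Theorem 5 of [5] has to be read with the sign condition used in its proof.
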